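# A Short Proof of Eventual Strict Feasibility for a Smoothed Penalty Algorithm under a Sharp Tail Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—B. Liu stated that the iterates of a smoothed penalty algorithm of order $p\in(0,1)$ eventually lie in the interior of the feasible set, provided that the gradients along them are bounded and a generalized MFCQ holds. We give a short proof for every smoothing function $\phi$ in Liu's class with $(\phi^p)'(t)=O(|t|^{p-1})$ as $t\to-\infty$. This includes all five of Liu's examples. The statement as printed has no such condition, and in that generality it is false: we construct a counterexample for each $\phi$ that violates the condition. The short proof therefore covers every smoothing function for which the theorem is true.**

***Index Terms*—Lower-order penalty function, Smoothing, Strict feasibility, Generalized MFCQ condition.**

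## I. Introduction

Penalty methods replace a constrained problem by a sequence of unconstrained ones, and it is useful to know when the solutions of the latter become feasible. We examine this question for

$$(P)\qquad \min\ f_0(x)\quad\text{s.t.}\quad f_i(x)\le 0,\ \ i\in I=\{1,\dots,m\},\tag{1}$$

with $f_0,\dots,f_m\in C^1(R^n)$. Writing $\Omega_0$ for the feasible set, we keep the standing assumptions of Liu [1]:

$$\inf_{x\in R^n}f_0(x)>0,\qquad \Omega_0\ne\emptyset.\tag{2}$$

With $t^+=\max\{t,0\}$, consider

$$L_{p,1}(x,\beta)=\Big\{f_0^p(x)+\beta\sum_{i\in I}[f_i^+(x)]^p\Big\}^{1/p}.\tag{3}$$

For $p=1$ this is the exact penalty function of Zangwill [2]. Functions of this type with other exponents appear in Huang and Yang [3].

In [4], Gonzaga and Castillo smoothed the $l_1$ penalty with two parameters and obtained eventual feasibility under the Mangasarian-Fromovitz constraint qualification (MFCQ) [5]. In [6], Liu, Wang and Zhao obtained eventual feasibility for a smooth penalty algorithm under a generalized MFCQ. In [1], Liu smoothed (3) for $0<p<1$. The main result there, [1, Theorem 3.1], says that the iterates are eventually interior points of $\Omega_0$.

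That statement cannot be proved exactly as printed, because it fails for some of the admitted smoothing functions. In this paper we determine the smoothing functions for which it holds, and for all of them we derive it from one inequality, with Liu's hypotheses on (P) and on the iterates unchanged.

Testing optimality along a Mangasarian-Fromovitz direction is the idea used in [1], and comparison with a feasible point is a classical penalty estimate (see [7]). The simplification comes from merging the two parameters into one and following a single constraint. No result of these works is used in our proofs.

Section II describes the smoothing and the algorithm. Section III contains the short proof. Section IV, on which that proof does not depend, treats $p=1$ and bounded iterates, and then gives the counterexamples. Section V concludes.

## II. Smoothing penalty functions

Throughout, $\phi:R\to[0,\infty)$ belongs to the class of [1]:

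(a1) $\phi$ is convex and $C^1$, with $\phi'(0)>0$;

(a2) $\phi(t)\ge t$ for $t>0$;

(a3) $\phi(t)\to a\in[0,\infty)$ as $t\to-\infty$;

(a4) $\phi(t)/t\to1$ as $t\to+\infty$.

By convexity, $0\le\phi'\le1$ and $\phi'(t)\to0$ as $t\to-\infty$. Also $\phi(0)>0$, since $\phi\ge0$ and $\phi'(0)>0$.

Let $0<p\le1$ and $\psi=\phi^p$. The function $\psi$ is nondecreasing and is differentiable at every $t\ge0$. It is also differentiable at all sufficiently negative $t$, because $\phi$ either is positive everywhere or vanishes on a half-line. Our tail condition is

$$\psi'(t)=O(|t|^{p-1})\qquad(t\to-\infty).\tag{T}$$

The smoothed penalty function of [1] is

$$L_{p,1}(x,\beta,r)=\Big\{f_0^p(x)+r^p\sum_{i\in I}\psi\big(\beta^{1/p}f_i(x)/r\big)\Big\}^{1/p}.\tag{4}$$

Below, $f^+=(f_1^+,\dots,f_m^+)$ and the norm is Euclidean.

**Algorithm 2.1** [1]

Step 0. Fix $0<\rho<1<\tau$. Start from $\beta_0=r_0=1$ and $k=0$.

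Step 1. Take any global minimizer $x^k$ of $L_{p,1}(\cdot,\beta_k,r_k)$.

Step 2. Put $r_{k+1}=\rho r_k$ if $\|f^+(x^k)\|\le r_k$, and $r_{k+1}=r_k$ otherwise. Put $\beta_{k+1}=\beta_k$ if $x^k\in\Omega_0$, and $\beta_{k+1}=\tau\beta_k$ otherwise.

Step 3. Increase $k$ by one and return to Step 1.

**Remark 2.1** Condition (T) holds whenever $a>0$, since convexity gives $|t|\phi'(t)\le\phi(0)$ for $t<0$. It holds trivially when $\phi$ is constant near $-\infty$. These two cases contain the examples $\phi_4$ and $\phi_5$ of [1].

The other three examples also satisfy (T). For $t<0$, both $\phi_1(t)=\log(1+e^t)$ and $\phi_3(t)=e^t/2$ obey $\phi'\le\phi\le e^t$, so $\psi'\le pe^{pt}$. For $\phi_2(t)=(\sqrt{t^2+4}+t)/2$ we have $\psi'=p\psi/\sqrt{t^2+4}\le p/|t|$ when $t<0$.

## III. Convergence

### A. Preparation

For an infinite set $K$ of iteration indices, write

$$I^+(K)=\{i\in I:\ \limsup_{k\in K}f_i(x^k)\ge0\},\qquad I^-(K)=I\setminus I^+(K).$$

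**Definition 3.1** [1] The generalized MFCQ (GMFCQ) holds for $\{x^k\}$ if each infinite $K$ admits an infinite $K_0\subseteq K$ and an $h\in R^n$ with

$$\limsup_{k\in K_0}\nabla f_i(x^k)^Th<0\qquad\text{for all } i\in I^+(K_0).$$

We merge the two parameters by setting

$$\varepsilon_k=r_k\beta_k^{-1/p},\qquad \theta_k(t)=[\varepsilon_k\phi(t/\varepsilon_k)]^p.$$

Every iteration multiplies $r_k$ by $\rho$ or $\beta_k$ by $\tau$, so $\varepsilon_k\to0$. Raising (4) to the power $p$ and dividing by $\beta_k$ shows that $x^k$ minimizes

$$G_k(x)=\frac{f_0^p(x)}{\beta_k}+\sum_{i\in I}\theta_k(f_i(x)).$$

The chain rule gives

$$\theta_k'(t)=p\,\phi'(t/\varepsilon_k)\,\theta_k(t)^{1-1/p}\qquad(t\ge0),\tag{5}$$

$$\theta_k'(t)=|t|^{p-1}\,|t/\varepsilon_k|^{1-p}\,\psi'(t/\varepsilon_k)\qquad(t<0),\tag{6}$$

the latter wherever $\psi'(t/\varepsilon_k)$ exists.

### B. Convergence

**Theorem 3.1** Let $0<p<1$, let $\phi$ satisfy (T), and let $\{x^k\}$ be produced by Algorithm 2.1. Assume that $\{\nabla f_i(x^k)\}$ is bounded for $i=0,\dots,m$ and that GMFCQ holds for $\{x^k\}$. Then for all large $k$ we have $\max_{i\in I}f_i(x^k)<0$, and hence $x^k\in\operatorname{int}\Omega_0$.

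**Proof.** Otherwise some $j\in I$ has $f_j(x^k)\ge0$ on an infinite set $K$. Take $K_0$ and $h$ from GMFCQ and write $I^\pm=I^\pm(K_0)$, so that $j\in I^+$. From now on $k\in K_0$ is large. For some $\delta>0$,

$$\nabla f_i(x^k)^Th\le-\delta\quad(i\in I^+),\qquad f_i(x^k)\le-\delta\quad(i\in I^-).\tag{7}$$

First,

$$D_k:=\theta_k(f_j(x^k))\to0.\tag{8}$$

Indeed, if the iterates are eventually feasible, then $D_k=\theta_k(0)=\varepsilon_k^p\psi(0)\to0$. If they are not, then $\beta_k\to\infty$, and any fixed $z\in\Omega_0$ gives

$$D_k\le G_k(x^k)\le G_k(z)\le f_0^p(z)/\beta_k+m\theta_k(0)\to0.$$

Next, fix $k$. For small $s>0$, the move from $x^k$ to $x^k+sh$ increases no term of $G_k$ with $i\in I^+$. So $G_k(x^k+sh)\ge G_k(x^k)$ remains true when the terms with $i\in I^+\setminus\{j\}$ are deleted. The remaining terms are differentiable at $s=0$, and we get

$$\delta\,\theta_k'(f_j(x^k))\le M\Big(\frac1{\beta_k}+\sum_{i\in I^-}\theta_k'(f_i(x^k))\Big).\tag{9}$$

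Here $M$ bounds all $|\nabla f_i(x^k)^Th|$ and $pf_0^{p-1}(x^k)|\nabla f_0(x^k)^Th|$. It is finite by (2) and the boundedness of the gradients.

The right side of (9) is bounded, by (6), (7) and (T). By (5), the left side is at least $\delta p\phi'(0)D_k^{1-1/p}$, which tends to $+\infty$ by (8). This is a contradiction. ■

**Remark 3.1** The proof in [1] shows that the contribution of $I^-$ tends to zero. We need only a bound, and only after division by $\beta_k$. We also need neither $r_k\to0$, nor a bound on $f_0(x^k)$, nor differentiability of the whole function (4). Boundary points and infeasible points are treated together, and (8) replaces the limit [1, (18)], which is stated there without proof.

## IV. Smoothing without the tail condition

### A. Two cases where it is not needed

The same inequality gives the second theorem of [1], which is the case $\rho=1/2$, $\tau=2$ of the next statement.

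**Theorem 4.1** Let $p=1$ and let $\{x^k\}$ be produced by Algorithm 2.1. If $\{\nabla f_i(x^k)\}$ is bounded for $i=0,\dots,m$ and GMFCQ holds, then $x^k\in\Omega_0$ for all large $k$.

**Proof.** Otherwise $\beta_k\to\infty$, and (7) and (9) follow as before, now with $\theta_k'(t)=\phi'(t/\varepsilon_k)$. The left side of (9) is at least $\delta\phi'(0)>0$, while the right side tends to zero. ■

For bounded iterates, a finite step along $h$ can replace the derivative.

**Theorem 4.2** Let $0<p<1$ and let $\{x^k\}$ be produced by Algorithm 2.1. If $\{x^k\}$ is bounded and GMFCQ holds, then the conclusion of Theorem 3.1 holds without (T).

**Proof.** Suppose not, and obtain (7) and (8) as before. Neither uses (T). After halving $\delta$, uniform continuity on bounded sets extends (7) to the points $x^k+sh$ with $0\le s\le \bar s$, where $\bar s>0$ is independent of $k$.

Put $s_k=(f_j(x^k)+\varepsilon_k)/\delta$. Since $D_k^{1/p}\ge\max\{f_j(x^k),\varepsilon_k\phi(0)\}$, we have $s_k=o(D_k)$ and $\varepsilon_k^p=O(D_k)$. Move from $x^k$ to $x^k+s_kh$.

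At the new point $f_j\le-\varepsilon_k$. So the $j$th term of $G_k$ falls from $D_k$ to at most $\varepsilon_k^p\psi(-1)\le\gamma D_k$, where $\gamma=\psi(-1)/\psi(0)<1$. The other terms from $I^+$ do not rise. The objective term rises by $O(s_k)=o(D_k)$. Each term from $I^-$ rises by at most $\varepsilon_k^p(\psi(-\delta/\varepsilon_k)-a^p)=o(D_k)$. Thus $G_k$ strictly decreases for large $k\in K_0$, which contradicts the minimality of $x^k$. ■

### B. Necessity in general

**Remark 4.1** Step (t2) in the proof of [1, Theorem 3.1] treats $\phi(t)^{p-1}$ as bounded for $t\to-\infty$, which is valid only if $a>0$. The next example and theorem show that this gap cannot be closed under (a1)–(a4) alone.

**Example 4.1** Let $\phi_5(t)$ equal $0$ for $t<-1$, $(t+1)^2/4$ for $|t|\le1$, and $t$ for $t>1$. Let $c_l=c\,2^{-l!}$ for $l\ge1$, with $c$ chosen so that $\sum c_l=1$. Define

$$\phi(t)=\sum_{l\ge1}c_lc_{l+1}\,\phi_5\Big(\frac{t+l}{c_{l+1}}\Big).$$

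The $l$th term is convex and $C^1$, has derivative in $[0,c_l]$, and lies between $c_l(t+l)^+$ and $c_l(t+l+1)^+$. Hence (a1)–(a4) hold, with $a=0$ and $\phi'(0)=1$. Since $c_{i+1}\le c_i/2$,

$$\phi'(-l)\ge\frac{c_l}2,\qquad 0<\phi(-l)=\frac{c_lc_{l+1}}4+\sum_{i>l}(i-l)c_i\le5c_{l+1}.$$

Therefore $\psi'(-l)\ge\frac p2c_l(5c_{l+1})^{p-1}\to\infty$, and (T) fails for every $p\in(0,1)$.

**Theorem 4.3** Let $0<p<1$ and $0<\rho<1<\tau$, and let $\phi$ satisfy (a1)–(a4) but not (T). Then there are a problem (P) on $R$ satisfying (2) and a run $\{x^k\}$ of Algorithm 2.1 such that all the sequences $\{f_i'(x^k)\}$ are bounded, GMFCQ holds, and infinitely many $x^k$ are infeasible.

**Proof.** We will make the slope of an inactive constraint's penalty cancel that of a violated one.

By Remark 2.1, $a=0$ and $\phi'>0$ everywhere. So $\psi$ is positive, $C^1$ and strictly increasing, with limit $0$ at $-\infty$. Fix an integer $m$ with $(m-2)(1-\rho^p)\ge1$. In particular $m\ge4$.

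*(i) The parameters.* We shall choose integers $-1=k_{-1}<k_0<k_1<\cdots$ and set

$$\beta_k=\tau^l,\qquad r_k=\rho^{k-l}\qquad(k_{l-1}<k\le k_l).\tag{10}$$

Write $q_k(t)=\beta_k\theta_k(t)=r_k^p\psi(t/\varepsilon_k)$ and $w_k=q_k(-1)$, with $w_{-1}=w_0=\psi(-1)$. The numbers $w_k$ are positive and nonincreasing, and $w_{k+1}\le\rho^pw_k$ for $k_{l-1}<k<k_l$.

Given $k_{l-1}$, define $u_l>0$ by $\tau^{l+1}u_l^p=w_{k_{l-1}}$. Then choose $k=k_l>k_{l-1}$ and $v_l\ge1$ with

$$r_k<u_l,\qquad q_k(u_l)+mw_k<\tau^{l+1}u_l^p,\qquad q_k'(u_l)\le q_k'(-v_l).\tag{11}$$

To see that this is possible, keep $l$ fixed in the formulas (10) and let $k\to\infty$. Then $r_k\to0$, $w_k\to0$ and $q_k(u_l)\to\tau^lu_l^p$, so the first two inequalities hold for all large $k$.

Since (T) fails, there are arbitrarily negative $t$ with $|t|^{1-p}\psi'(t)\ge p(\rho u_l)^{p-1}$. For such a $t$, take $k$ with $v_l:=\varepsilon_k|t|\in[1,1/\rho)$. This $k$ can be made as large as we wish. By (6), (5) and (a2),

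$$\theta_k'(-v_l)\ge pu_l^{p-1}\ge\theta_k'(u_l),$$

which is the third inequality.

*(ii) The constraints.* For $l\ge0$ let $y_l=-1-l$ and $z_l=l$. Choose a $C^1$ map $f=(f_1,\dots,f_m):R\to R^m$ with

$$f\equiv(-1-2^{-l},-C_l,\dots,-C_l)\quad\text{on }V_l=(y_l-\tfrac14,\,y_l+\tfrac14),$$

$$f(z_l)=(u_l,-v_l,-1,\dots,-1),\qquad f'(z_l)=\Big(1,-\frac{q_{k_l}'(u_l)}{q_{k_l}'(-v_l)},0,\dots,0\Big).$$

Here $C_l\ge1$ is so large that $q_l(-1-2^{-l})+(m-1)q_l(-C_l)<w_l$.

Put $Q_k=\sum_{i\in I}q_k\circ f_i$. For fixed $k$ we have $\liminf_{l}Q_k(y_l)\ge w_k>Q_k(y_k)$. Hence $\mu_k=\min_lQ_k(y_l)$ is attained, and $0<\mu_k<w_k$. The functions $E_k=Q_k-\mu_k$ satisfy

$$E_k>-w_0\ \text{ on }R,\qquad E_k\ge0\ \text{ on every }V_l,\qquad E_{k_l}'(z_l)=0.\tag{12}$$

*(iii) Comparison near $z_l$.* Fix $l$ and write $\kappa=k_l$. By (11),

$$E_\kappa(z_l)<q_\kappa(u_l)+(m-1)w_\kappa<\tau^{l+1}u_l^p-w_\kappa<w_{k_{l-1}}\le w_0.\tag{13}$$

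We compare $E_\kappa$ with the other $E_k$.

- If $0\le k\le k_{l-1}$, then $E_k(z_l)>(m-3)w_k\ge w_{k_{l-1}}>E_\kappa(z_l)$.
- If $k_{l-1}<k<\kappa$, then $q_k\ge q_\kappa$. Indeed $\beta_k=\beta_\kappa$, and the derivative of $\varepsilon\phi(t/\varepsilon)$ in $\varepsilon$ is $\phi(s)-s\phi'(s)\ge0$, where $s=t/\varepsilon$. Thus
$$E_k(z_l)-E_\kappa(z_l)>(m-2)(w_k-w_\kappa)-w_k\ge0.$$
- If $k>\kappa$, then (a2) gives $E_k\ge\tau^{l+1}(f_1^+)^p-w_\kappa$ on $R$. This lower bound is continuous and independent of $k$, and by (13) it exceeds $E_\kappa$ at $z_l$.

Only finitely many strict inequalities between continuous functions are involved. So there is an open interval $U_l$, with $z_l\in U_l\subseteq(z_l-\frac14,z_l+\frac14)$, on which $E_{k_l}<w_0$ and $E_{k_l}\le E_k$ for all $k$.

*(iv) The objective.* Let $e=E_{k_l}$ on each $U_l$ and $e=0$ elsewhere. Let $\chi:R\to[0,1]$ be smooth, equal to $1$ near each integer, and supported in the union of all the $U_l$ and $V_l$. Then

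$$E=\chi e-(1-\chi)w_0$$

is $C^1$. By (12) and (iii), $E\le w_0$ and $E\le E_k$ for every $k$. Define $f_0=(1+w_0-E)^{1/p}\ge1$, so that

$$L_{p,1}(x,\beta_k,r_k)^p=1+w_0+\mu_k+\big(E_k(x)-E(x)\big).$$

Every point where $E_k=E$ is therefore a global minimizer. We may thus take $x^{k_l}=z_l$ and, for each other $k$, take as $x^k$ one of the points $y_0,y_1,\dots$ at which $\mu_k$ is attained.

The points $y_l$ are feasible, while $\|f^+(z_l)\|=u_l>r_{k_l}$. So Step 2 reproduces (10), and $\{x^k\}$ is a run of the algorithm with infinitely many infeasible iterates. Along it, $f_0'(x^k)=0$ and $|f_i'(x^k)|\le1$ for $i\in I$.

Finally, every infinite $K$ has an infinite subset $K_0$ whose iterates are all of the form $y_l$ or all of the form $z_l$. In the first case $I^+(K_0)=\emptyset$. In the second, $I^+(K_0)=\{1\}$ and $f_1'(x^k)=1$. So GMFCQ holds with $h=-1$. ■

## V. Conclusion

Fix $p\in(0,1)$ and a function $\phi$ satisfying (a1)–(a4). By Theorems 3.1 and 4.3, the assertion of [1, Theorem 3.1] is true for this pair if and only if (T) holds. Whenever it is true, it follows from inequality (9), whose left side diverges while its right side stays bounded. The same inequality gives eventual feasibility for $p=1$. For bounded iterates satisfying GMFCQ, eventual strict feasibility holds for the whole class (a1)–(a4) when $0<p<1$.
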